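\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}{Assumption}

\title{Lyapunov functions, $L^2$ hypocoercivity and entropy decay out of equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to pass from a Foster--Lyapunov inequality to $L^2(\mu)$ hypocoercivity for non-reversible Markov processes whose invariant measure $\mu$ is unknown. Assume a local coupling condition, an exponential moment for a function $H$, and a bound $e^{KH}$, with $K$ arbitrary, on some $L^p(\mu)$ norm ($p>1$) of the transition density. Then the relative entropy decays exponentially if and only if $H$ is a Lyapunov function, and $L^2$ decay follows. A multiplicative variant characterises hypercontractivity. We deduce all three properties, at arbitrary bath temperatures, for pinned anharmonic chains with smooth power-like potentials and a non-degenerate interaction at least as stiff as the pinning. They also hold for $\dd X=b(X)\dd t+\sqrt2\,\dd B$ when $b$ has linear growth and $x\cdot b(x)\leqslant C-c|x|^2$. This linear inward speed is sharp: for sublinear speeds we construct geometrically ergodic planar diffusions with no exponential decay in $L^2(\mu)$.
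\end{abstract}

\section{Introduction}

Monmarch\'e \cite{M19} proved that $L^2$ hypocoercivity, in the form given by the method of Dolbeault, Mouhot and Schmeiser \cite{DMS}, yields deviation bounds, exponential moments of hitting times and, for strongly hypoelliptic diffusions, a Lyapunov function. This is useful at equilibrium, where the invariant measure $\mu$ is explicit. Out of equilibrium one needs the opposite implication. Lyapunov functions are known for many such models, but $\mu$ is not, and the adjoint of the generator in $L^2(\mu)$ cannot be written down. For reversible processes, Lyapunov conditions do give a spectral gap \cite{RR,BCG,CGZ} or a log-Sobolev inequality \cite{CG}. Without reversibility this fails for some chains on countable spaces \cite{KM12}. It is restored if the same Lyapunov function also works for the adjoint \cite{TM}, but this condition involves $\mu$ again.

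The results we know of in $L^2(\mu)$ or in entropy for non-equilibrium steady states follow other routes. Some are perturbative, around an equilibrium \cite{IOS} or around a harmonic system \cite{Menegaki}. Others require that two synchronously coupled trajectories approach each other, everywhere \cite{Wang} or at large distance \cite{MW,HKR,M25}; see also \cite{Dietert} for an analytic approach to kinetic equations. They do not cover the standard model of heat conduction, a strongly anharmonic chain between two baths at different temperatures. Its steady state has been studied in spaces with explicit weights \cite{EPR,EH,RBT,Carmona,CEHR}, and the lack of functional inequalities for the steady state itself is pointed out in \cite[Section 9.2]{Villani}.

Our main result, Theorem~\ref{ThmMain}, is that very rough information on $\mu$ is enough. Informally, if $-\ln\mu$ is comparable to a function $H$, with arbitrarily bad constants, then the entropy decays exponentially exactly when $H$ itself is a Lyapunov function, and then $L^2$ hypocoercivity holds. The precise hypothesis is Assumption~\ref{HypoMain}. We check it without knowing $\mu$ for two classes of diffusions with additive noise: controllable linear systems with a perturbation of linear growth in the directions of the noise (Theorem~\ref{ThmLinear}), and hypoelliptic diffusions for which a freely chosen substitute for the time reversal has the same Lyapunov function (Theorem~\ref{ThmReversal}). For pinned chains with power-like potentials and a non-degenerate interaction at least as stiff as the pinning, this gives hypercontractivity and exponential decay in $L^2(\mu)$ and in entropy, with no smallness condition on the anharmonicity or the temperature difference (Theorem~\ref{ThmChain}). Finally, Theorem~\ref{ThmCounter} shows that it is not enough for $e^{\theta H}$ to be a Lyapunov function. In particular the unrestricted converse of \cite[Corollary 3]{M19} is false, even for elliptic diffusions with smooth bounded drift. As far as we know, these results are new. The constants are not explicit and may depend on the dimension.

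\section{Results and proofs}

Let $(P_t)_{t\geqslant0}$ be a Markov semigroup on a Polish space $E$, with an invariant probability measure $\mu$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $\Ent(\nu|\mu)$ for the relative entropy, and $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$. The positive constants $c,C$ may change from line to line. Fix a measurable $H:E\to[1,\infty)$.

\begin{assu}\label{HypoMain}
\begin{enumerate}
\item[]
\item[(a)] For every $R$ there is $t>0$ such that $\sup_{H(x),H(y)\leqslant R}\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}<1$.
\item[(b)] $\mu(e^{\theta H})<\infty$ for some $\theta>0$.
\item[(c)] There are $s,K>0$ and $\alpha\in(1,\infty)$ such that $P_sf(x)\leqslant e^{KH(x)}\|f\|_\alpha$ for all $x\in E$ and all measurable $f\geqslant0$.
\end{enumerate}
\end{assu}

No relation between $\theta$, $K$ and $\alpha$ is required. Condition (c) is a quantitative variant of \cite[Assumption 2]{M19}: it says that $P_s(x,\cdot)$ has a density $r(x,\cdot)$ with respect to $\mu$ and that $\|r(x,\cdot)\|_{\alpha/(\alpha-1)}\leqslant e^{KH(x)}$. By Jensen's inequality it implies
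\begin{equation}\label{EqEntLocal}
\Ent(P_s(x,\cdot)|\mu)\leqslant \alpha KH(x)\,.
\end{equation}
We consider two drift conditions, each required to hold on $E$ for some $t,C>0$ and $\kappa\in(0,1)$, and the second for some $\theta>0$:
\begin{align}
P_tH&\leqslant\kappa H+C\,,\tag{L}\label{L}\\
P_te^{\theta H}&\leqslant Ce^{\kappa\theta H}\,.\tag{L$'$}\label{Lexp}
\end{align}
The second is of the Donsker--Varadhan type studied in \cite{KM05}. By Jensen's inequality it implies \eqref{L}, and it persists when $\theta$ is decreased.

We use Harris' theorem in the following form (\cite{HM11}, \cite[Section 18.4]{DMPS}, applied to $P_{nt}$ with $n$ large). If (a) and \eqref{L} hold, then an invariant probability measure $\mu$ exists, it is unique, and for every $\varepsilon>0$ there is $T>0$ such that
\begin{equation}\label{EqHarris}
\forall x\in E\,,\qquad \int H\,\dd|\eta_x|\leqslant\varepsilon H(x)\,,\qquad\text{where }\eta_x=P_T(x,\cdot)-\mu\,.
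\end{equation}
Recall also that a finite function $W\geqslant0$ with $P_tW\leqslant\kappa W+C$ is $\mu$-integrable. In particular \eqref{Lexp} implies (b).

\begin{thm}\label{ThmMain}
Under Assumption~\ref{HypoMain}, the following hold.
\begin{enumerate}
\item Condition \eqref{L} is equivalent to the existence of $c,C>0$ such that, for all $t\geqslant0$ and all probability measures $\nu$,
\begin{equation}\label{EqEnt}
\Ent(\nu P_t|\mu)\leqslant Ce^{-ct}\,\Ent(\nu|\mu)\,.
\end{equation}
In that case there are also $c,C>0$ such that, for all $t\geqslant0$ and $f\in L^2(\mu)$,
\begin{equation}\label{EqL2}
\|P_tf-\mu f\|_2\leqslant Ce^{-ct}\|f-\mu f\|_2\,.
\end{equation}
\item Condition \eqref{Lexp} is equivalent to hypercontractivity: for some $t>0$ and all $f\in L^2(\mu)$,
\begin{equation}\label{EqHyper}
\|P_tf\|_4\leqslant\|f\|_2\,.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
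In Steps 1 to 3 we assume \eqref{L}. Let $\varepsilon\in(0,1)$, take $T$ as in \eqref{EqHarris} and set $Q=P_{T+s}$, so that $Q(x,\cdot)-\mu=\eta_xP_s$. Let $Q^*$ be the Markov operator on $L^1(\mu)$ defined by $(f\mu)Q=(Q^*f)\mu$, and let $M=\mu(e^{\theta H})^{1/2}$. In these steps, $C$ does not depend on $\varepsilon$.

\medskip\noindent\emph{Step 1: contraction of the mass above each level.} We claim that if $f\geqslant0$, $\mu f\leqslant1$ and $\|f\|_2\leqslant M$, then
\begin{equation}\label{EqLevel}
\forall\lambda\geqslant e\,,\qquad\mu\big((Q^*f-2\lambda)_+\big)\leqslant C\varepsilon\,\mu\big((f-\lambda)_+\big)\,.
\end{equation}
For $u,v>0$ we have $\min(1,e^{u-v})\leqslant(1+u)/v$. Hence, if $0<\mu(A)<1$, condition (c) gives $P_s(z,A)\leqslant CH(z)/\ln(1/\mu(A))$. By \eqref{EqHarris},
\begin{equation}\label{EqSets}
Q(x,A)\leqslant\mu(A)+\frac{C\varepsilon H(x)}{\ln(1/\mu(A))}\,.
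\end{equation}
Set $g=(f-\lambda)_+$, $m=\mu g\leqslant1$ and $A=\{Q^*g>\lambda\}$. Then $Q^*f\leqslant\lambda+Q^*g$ and $\mu(A)\leqslant m/e$. We may assume that $\mu(A)>0$, and \eqref{EqSets} yields
\[
\mu\big((Q^*f-2\lambda)_+\big)\leqslant\int g\,Q\1_A\,\dd\mu-\lambda\mu(A)\leqslant\frac{C\varepsilon\,\mu(gH)}{\ln(e/m)}\,.
\]
For any $R>0$, condition (b) gives $\mu(gH)\leqslant Rm+M\|H\1_{H>R}\|_2\leqslant Rm+Ce^{-\theta R/4}$. The choice $R=4\theta^{-1}\ln(e/m)$ gives $\mu(gH)\leqslant Cm\ln(e/m)$, which proves \eqref{EqLevel}.

\medskip\noindent\emph{Step 2: decay in $L^2$.} Let $\mu f=0$ and $\|f\|_2=1$. Apply \eqref{EqLevel} to $|f|$ and integrate over $\lambda\geqslant e$, to get $\mu((|Q^*f|-2e)_+^2)\leqslant C\varepsilon$. Moreover $\|Q^*f\|_1\leqslant\varepsilon\mu(|f|H)\leqslant C\varepsilon$ by \eqref{EqHarris}. Since $v^2\leqslant4ev+(v-2e)_+^2$ for $v\geqslant0$, the operator $Df=Q^*f-\mu f$ satisfies
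\begin{equation}\label{EqD}
\|Df\|_2^2\leqslant C\varepsilon\|f\|_2^2\qquad\text{for all }f\in L^2(\mu)\,.
\end{equation}
Taking $\varepsilon$ small, we obtain \eqref{EqL2} by duality and iteration.

\medskip\noindent\emph{Step 3: decay of the entropy.} The function $\Phi(u)=|u|\ln(1+|u|)$ is convex, satisfies $\Phi(2u)\leqslant4\Phi(u)$, and is comparable to $(1+u)\ln(1+u)-u$ on $[-1,\infty)$. For a probability measure $\nu=(1+u)\mu$ of finite entropy, we thus have to compare $\mu(\Phi(Du))$ with $\mu(\Phi(u))$. Set $\Lambda=\varepsilon^{-1/2}$ and write $u=u_0+u_1+u_2$ with
\[
u_0=u\1_{u\leqslant\Lambda}\,,\qquad u_1=u\1_{\Lambda<u\leqslant e^{\theta H/2}}\,,\qquad u_2=u\1_{u>\max(\Lambda,e^{\theta H/2})}\,.
\]
Since $\Phi(v)\leqslant v^2$ and $u_0^2\leqslant C\Lambda\Phi(u_0)$, \eqref{EqD} gives $\mu(\Phi(Du_0))\leqslant C\sqrt\varepsilon\,\mu(\Phi(u_0))$.

Next, \eqref{EqLevel} applies to $u_1$. For $v\geqslant0$,
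\[
\Phi(v)\leqslant Cv+C\int_e^\infty(v-2\lambda)_+\frac{\dd\lambda}\lambda\qquad\text{and}\qquad\int_e^\infty(v-\lambda)_+\frac{\dd\lambda}\lambda\leqslant\Phi(v)\,.
\]
Using also $\Phi(Du_1)\leqslant2\Phi(Q^*u_1)+2\Phi(\mu u_1)$ and $\mu u_1\leqslant1$, we get
\[
\mu(\Phi(Du_1))\leqslant C\mu u_1+C\varepsilon\mu(\Phi(u_1))\leqslant C\Big(\frac1{\ln(1+\Lambda)}+\varepsilon\Big)\mu(\Phi(u_1))\,.
\]

Finally, the measure $\xi=\int u_2(x)|\eta_x|\,\mu(\dd x)$ has mass at most $2$, and $|Du_2|\leqslant\int r(z,\cdot)\,\xi(\dd z)$. By \eqref{EqEntLocal}, $\mu(\Phi(r(z,\cdot)))\leqslant CH(z)$. Jensen's inequality and \eqref{EqHarris} give
\[
\mu(\Phi(Du_2))\leqslant C\xi(H)\leqslant C\varepsilon\mu(u_2H)\leqslant C\varepsilon\mu(\Phi(u_2))\,,
\]
because $H\leqslant2\theta^{-1}\ln u_2$ wherever $u_2\neq0$. The three bounds show that $\Ent(\nu Q|\mu)\leqslant\frac12\Ent(\nu|\mu)$ for all $\nu$ if $\varepsilon$ is small. Since $t\mapsto\Ent(\nu P_t|\mu)$ is non-increasing, \eqref{EqEnt} follows.

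\medskip\noindent\emph{Step 4: \eqref{EqEnt} implies \eqref{L}.} By the variational formula for the entropy and \eqref{EqEntLocal},
\[
\theta P_{s+t}H(x)\leqslant\Ent(P_{s+t}(x,\cdot)|\mu)+\ln\mu(e^{\theta H})\leqslant Ce^{-ct}H(x)+C\,,
\]
and it suffices to take $t$ large.

\medskip\noindent\emph{Step 5: hypercontractivity.} Applying (c) to $f^j$ gives, for all $j\geqslant1$ and $f\geqslant0$,
\begin{equation}\label{EqJ}
P_sf\leqslant e^{KH/j}\|f\|_{j\alpha}\,.
\end{equation}
Assume \eqref{Lexp}. We may suppose that $\theta$ is the same as in (b). By Jensen's inequality and induction, $P_{nt}e^{\theta H}\leqslant Ce^{\kappa^n\theta H}$. Choose $j$ with $K/j\leqslant\theta$ and $p:=j\alpha\geqslant4$, then $n$ with $2p\kappa^n\leqslant1$. As $P_{nt+s}f\leqslant Ce^{\kappa^n\theta H}\|f\|_p$, the operator $P_{nt+s}$ is bounded from $L^p(\mu)$ to $L^{2p}(\mu)$. By interpolation with $L^1(\mu)$, for $a\in[2,p]$ it is bounded from $L^a(\mu)$ to $L^{a'}(\mu)$ with $1/a'=1/a-1/(4p)$. One of its powers is therefore bounded from $L^2(\mu)$ to $L^4(\mu)$.

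We finish with a classical argument, see \cite{Wang}. By \eqref{EqL2}, there is $t'$ such that $v=P_{t'}f-\mu f$ satisfies $\|v\|_4\leqslant\frac12\|f-\mu f\|_2$ for all $f$. With $m=\mu f$, and since $\mu v=0$,
\[
\|P_{t'}f\|_4^4\leqslant m^4+8m^2\|v\|_2^2+3\|v\|_4^4\leqslant\big(m^2+\|f-\mu f\|_2^2\big)^2=\|f\|_2^4\,.
\]

Conversely, \eqref{EqHyper} and Jensen's inequality give $\|P_tf\|_{2a}\leqslant\|f\|_a$ for all $a\geqslant2$. Take $j\geqslant1$ with $K/j\leqslant\theta/4$. For $n$ large, $P_{nt}e^{\theta H/2}\in L^{j\alpha}(\mu)$, and \eqref{EqJ} gives $P_{s+nt}e^{\theta H/2}\leqslant Ce^{\theta H/4}$.
\end{proof}

From now on $E=\R^N$, $\jb z=(1+|z|^2)^{1/2}$, and the process solves
\begin{equation}\label{EqSDE}
\dd Z_t=b(Z_t)\dd t+\sqrt2\,\sigma\,\dd B_t\,,\qquad L=b\cdot\na+\sigma\sigma^T:\na^2\,,
\end{equation}
where $\sigma$ is a constant, possibly rectangular, matrix. We record two standard consequences; the second is proved as in \cite{Wang,MW}.

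\begin{cor}\label{CorLSI}
Suppose that the semigroup of \eqref{EqSDE} satisfies Assumption~\ref{HypoMain}.
\begin{enumerate}
\item Under \eqref{L}, there is a bounded symmetric operator $S$ on $L^2(\mu)$ such that, on the domain of $L$,
\[\|Sf\|_2\leqslant\tfrac12\|f-\mu f\|_2\qquad\text{and}\qquad\mu\big(f(Lf+SLf)\big)\leqslant-c\|f-\mu f\|_2^2\,.\]
This is \cite[Assumption 1]{M19}, so the deviation and hitting time bounds of \cite{M19} apply.
\item Under \eqref{Lexp}, if $b$ is globally Lipschitz, then $\mu$ satisfies a log-Sobolev inequality: $\Ent(f^2\mu|\mu)\leqslant C\mu(|\na f|^2)$ for all $f\in\mathcal C_b^1$ with $\|f\|_2=1$.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{EqL2}, we can set $S=\delta\int_0^\infty(P_t-\mu)^*(P_t-\mu)\dd t$ with $\delta>0$ small. Then $\mu(fSLf)=-\frac\delta2\|f-\mu f\|_2^2$, while $\mu(fLf)\leqslant0$.

For the second point, interpolate \eqref{EqHyper} with $L^1(\mu)$: for $a\in[0,1]$, $\|P_tf^2\|_{4/(4-3a)}\leqslant\|f^2\|_{2/(2-a)}$. Differentiating at $a=0$ gives $\Ent((P_tf^2)\mu|\mu)\leqslant\frac23\Ent(f^2\mu|\mu)$. Moreover $Z_t$ is a Lipschitz function of the Brownian path, uniformly in $Z_0$, so the Gaussian log-Sobolev inequality gives
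\[P_t(f^2\ln f^2)-P_tf^2\ln P_tf^2\leqslant CP_t|\na f|^2\,.\]
Integrating against $\mu$ concludes the proof.
\end{proof}

It remains to check Assumption~\ref{HypoMain} when $\mu$ is unknown. Note first that, for $H\in\mathcal C^2$ with compact sublevel sets,
\begin{equation}\label{EqInfinitesimal}
LH\leqslant C-cH\quad\text{and}\quad|\sigma^T\na H|^2\leqslant CH\qquad\Longrightarrow\qquad\text{\eqref{Lexp}}\,.
\end{equation}
Indeed, if $\theta_u=\theta e^{-c(1-u)/2}$ with $\theta$ small, then $(\partial_u+L)e^{\theta_uH}\leqslant Ce^{\theta_uH}$ for $u\in[0,1]$.

\begin{thm}\label{ThmLinear}
Let $b(z)=Az+\sigma F(z)$, where $[\sigma,A\sigma,\dots,A^{N-1}\sigma]$ has rank $N$ and $F$ is measurable with $|F(z)|\leqslant C\jb z$. Suppose that some $H\geqslant1$ of class $\mathcal C^2$ satisfies
\[c\jb z^2\leqslant H\leqslant C\jb z^2\,,\qquad|\na H|\leqslant C\jb z\,,\qquad LH\leqslant C-cH\,.\]
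Then there is a unique invariant probability measure, and Assumption~\ref{HypoMain} and \eqref{Lexp} hold. Hence \eqref{EqEnt}, \eqref{EqL2} and \eqref{EqHyper} hold.
\end{thm}

\begin{proof}
Let $(G_t)$ be the Gaussian semigroup corresponding to $F=0$. By Girsanov's theorem, \eqref{EqSDE} has a unique weak solution, whose law on $[0,s]$ has density $\mathcal D=\exp(\mathcal M_s-[\mathcal M]_s/2)$ with respect to that of the Gaussian process. Here $\mathcal M=2^{-1/2}\int F(Z)\cdot\dd B$, and $[\mathcal M]_s\leqslant Cs(\jb z^2+\sup_{u\leqslant1}|B_u|^2)$ for $s\leqslant1$ and $Z_0=z$. By the Cauchy--Schwarz inequality, $(\E\mathcal D^a)^2\leqslant\E e^{(2a^2-a)[\mathcal M]_s}$. So, for a small fixed $s$, we have $\E\mathcal D^2+\E\mathcal D^{-1}\leqslant e^{C\jb z^2}$, and for $f\geqslant0$,
\[
(P_sf(z))^2\leqslant e^{C\jb z^2}G_sf^2(z)\,,\qquad(G_sf(z))^2\leqslant e^{C\jb z^2}P_sf^2(z)\,.
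\]
The measures $G_s(z,\cdot)$ share a non-degenerate covariance, so $(G_sf(z))^2\leqslant e^{C|z-z'|^2}G_sf^2(z')$. Chaining the three bounds,
\[
(P_sf(z))^8\leqslant e^{C(\jb z^2+\jb{z'}^2)}P_sf^8(z')\,.
\]
For $z,z'$ in a bounded set, any set with $P_s(z,\cdot)$-measure at least $1/2$ thus has $P_s(z',\cdot)$-measure at least $c$. This proves (a). By \eqref{EqInfinitesimal}, \eqref{Lexp} holds, so $\mu$ exists, is unique and satisfies (b). Integrating the last display against $\mu(\dd z')$ over a ball of positive measure gives (c) with $\alpha=8$.
\end{proof}

We now allow superlinear drifts, and nonlinearities in directions that the noise does not reach directly. Let $\mathcal B$ be the smallest family of vector fields that contains the columns of $\sigma$ and is stable under Lie brackets with $b$ and with these columns.

\begin{assu}\label{HypoHormander}
The drift $b$ is smooth, $\dv b$ is bounded, and there is $k_0\geqslant1$ such that $b$ and each of its derivatives are $O(\jb z^{k_0})$. Each coordinate field $\partial_{z_i}$ is a finite linear combination of elements of $\mathcal B$ with polynomially bounded coefficients.
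\end{assu}

For a smooth vector-valued function $w$, consider the auxiliary diffusion
\begin{equation}\label{EqHat}
\dd\hat Z_t=(-b+2\sigma w)(\hat Z_t)\dd t+\sqrt2\,\sigma\,\dd B_t\,,
\end{equation}
with generator $\hat L$. The true time reversal corresponds to $w=\sigma^T\na\ln\rho$, where $\rho$ is the unknown invariant density. The point of the next result is that $w$ may be chosen freely. We call a process irreducible if, from every point, it reaches every non-empty open set with positive probability.

\begin{thm}\label{ThmReversal}
Under Assumption~\ref{HypoHormander}, suppose that there are smooth functions $w$ and $H\geqslant1$, and $\theta_0>0$, such that
\[
H\geqslant c\jb z^c\,,\qquad LH+\theta_0|\sigma^T\na H|^2\leqslant C\,,\qquad\hat LH\leqslant CH\,,\qquad|w|^2\leqslant CH\,.
\]
Suppose that $Z$ and $\hat Z$ are both irreducible and both satisfy \eqref{L}. Then $Z$ has a unique invariant probability measure, its density satisfies $\rho\geqslant e^{-CH}$, and Assumption~\ref{HypoMain} holds. Hence \eqref{EqEnt} and \eqref{EqL2} hold, and so does \eqref{EqHyper} if $Z$ satisfies \eqref{Lexp}.
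\end{thm}

The lower bound on $\rho$ is obtained in the spirit of Fleming's logarithmic transformation \cite{Fleming}. We also need the quantitative H\"ormander theorem of Kusuoka and Stroock \cite[Section 3, in particular Corollary 3.25]{KS}, in the following special case. Suppose that the drift in \eqref{EqSDE} is bounded with all its derivatives, and that $\sum_Y(Y(0)\cdot\zeta)^2\geqslant\delta|\zeta|^2$ for all $\zeta\in\R^N$, where $\delta\in(0,1]$ and the sum runs over the elements of $\mathcal B$ of length at most $J$. Then $P_1(0,\cdot)$ has a Lebesgue density bounded by $C\delta^{-C}$, where $C$ depends only on $\sigma$, $J$ and the bounds on the drift and its derivatives.

\begin{proof}
The bounds on $LH$ and $\hat LH$ exclude explosion. By H\"ormander's theorem, $Z$ has a Lebesgue transition density $p_t(z,y)$ that is smooth in $(t,z,y)$ for $t>0$.

\medskip\noindent\emph{Step 1: conditions (a) and (b).} Choose non-empty open sets $O,O'$ and $\delta>0$ such that $p_t\geqslant c$ on $O\times O'$ for $t\in[1,1+\delta]$. By irreducibility, every point has a neighbourhood on which $P_t(\cdot,O)$ has a positive lower bound for some $t$. Shrinking $O'$, we may assume this on $O'$, at a time $t_1$. Then $\inf_{O\times O'}p_t>0$ whenever $t\in(j-1)t_1+[j,j(1+\delta)]$ for an integer $j\geqslant1$, hence for all large $t$. By a finite covering, $\inf_{\mathcal K\times O'}p_t>0$ for any compact $\mathcal K$ and $t$ large. This gives (a), and with it the existence and uniqueness of $\mu$.

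For $\theta\leqslant\theta_0$ we have $Le^{\theta H}\leqslant C\theta e^{\theta H}$, so
\begin{equation}\label{EqExpGrowth}
P_te^{\theta H}\leqslant e^{C\theta t}e^{\theta H}\,.
\end{equation}
Iterating \eqref{L}, fix $t$ such that $P_tH(z)\leqslant H(z)/8$ when $H(z)$ is large. For such $z$, $\PP_z(H(Z_t)>H(z)/2)\leqslant1/4$. If $2\theta\leqslant\theta_0$, the Cauchy--Schwarz inequality gives
\[P_te^{\theta H}(z)\leqslant e^{\theta H(z)/2}+\tfrac12e^{C\theta t}e^{\theta H(z)}\,.\]
For small $\theta$ we deduce $P_te^{\theta H}\leqslant\frac34e^{\theta H}+C$ everywhere, whence (b).

\medskip\noindent\emph{Step 2: lower bound on $\rho$.} By hypoellipticity, $\mu$ has a smooth density $\rho$, and $\sigma\sigma^T:\na^2\rho-b\cdot\na\rho=\rho\dv b$. It\^o's formula shows that
\[
\mathcal N_t=\rho(\hat Z_t)\exp\Big(-\sqrt2\int_0^tw(\hat Z_u)\cdot\dd B_u-\int_0^t\big(|w|^2+\dv b\big)(\hat Z_u)\dd u\Big)
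\]
is a non-negative local martingale, hence a supermartingale. Since $\hat Z$ reaches the open set $\{\rho>0\}$, we have $\rho(z)\geqslant\E_z\mathcal N_t>0$ for some $t$. So $\rho$ is positive everywhere.

Let $t,\kappa$ be as in \eqref{L} for $\hat Z$, and choose $R$ such that $\E_zH(\hat Z_t)\leqslant\frac{1+\kappa}2H(z)$ when $H(z)>R$. Let $\tau$ be the first time in $\{0,t,2t,\dots\}$ at which $H(\hat Z)\leqslant R$. Summing the drift inequality, and using $\hat LH\leqslant CH$ between consecutive times,
\[
\E_z\int_0^\tau H(\hat Z_u)\dd u\leqslant C\,\E_z\sum_{jt<\tau}H(\hat Z_{jt})\leqslant CH(z)\,.
\]
In particular $\tau<\infty$, and $\int_0^\tau w\cdot\dd B$ is square integrable and centred. By optional stopping and Jensen's inequality,
\[
\ln\rho(z)\geqslant\E_z\ln\mathcal N_\tau\geqslant\min_{H\leqslant R}\ln\rho-\E_z\int_0^\tau\big(|w|^2+\dv b\big)(\hat Z_u)\dd u\geqslant-CH(z)\,.
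\]

\medskip\noindent\emph{Step 3: upper bound on $p_1$.} Let $Z_0=z$, let $\Lambda\geqslant\jb z^{k_0}$, and let $\tau$ now be the exit time from the unit ball centred at $z$. The process $\Lambda(Z_{u/\Lambda^2}-z)$ solves \eqref{EqSDE} with drift $y\mapsto\Lambda^{-1}b(z+y/\Lambda)$. Multiply this drift by $\chi(y/\Lambda)$, where $\chi$ is a fixed smooth cut-off equal to $1$ on the unit ball. The result is bounded with all its derivatives, uniformly in $z$ and $\Lambda$. Its brackets at $0$ are the original brackets at $z$ multiplied by powers of $\Lambda$, so the Kusuoka--Stroock bound applies with $\delta=c\Lambda^{-C}$. Together with the Gaussian tail of $\sup_{u\leqslant1}|B_u|$, this gives
\begin{equation}\label{EqAttempt}
\PP_z(Z_{\Lambda^{-2}}\in\dd y,\ \tau>\Lambda^{-2})\leqslant C\Lambda^C\dd y\,,\qquad\PP_z(\tau\leqslant\Lambda^{-2})\leqslant Ce^{-c\Lambda^2}\,.
\end{equation}
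Set $\Lambda_j=(2^{j+1}\jb z)^{k_0}$ and make successive attempts $j=0,1,\dots$ as follows. Attempt $j$ succeeds if the process stays for a time $\Lambda_j^{-2}$ in the unit ball centred at the point where the attempt began. Otherwise, attempt $j+1$ begins at the exit time. Attempt $j$ begins within distance $j$ of $z$, so \eqref{EqAttempt} applies to it. Almost surely some attempt succeeds, and it ends before time $\sum_j\Lambda_j^{-2}<1$.

The flow of \eqref{EqSDE} is injective with Jacobian $\exp\int\dv b$. The evolution from the end of the successful attempt to time $1$ therefore multiplies the supremum of a density by at most $e^{\|\dv b\|_\infty}$. By the strong Markov property,
\[
\sup_yp_1(z,y)\leqslant C\Lambda_0^C+C\sum_{j\geqslant1}\Lambda_j^Ce^{-c\Lambda_{j-1}^2}\leqslant C\jb z^C\leqslant e^{CH(z)}\,.
\]

\medskip\noindent\emph{Step 4: condition (c).} By Steps 2 and 3 and \eqref{EqExpGrowth}, for $\varepsilon>0$ small,
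\[
\int\Big(\frac{p_1(z,y)}{\rho(y)}\Big)^{1+\varepsilon}\mu(\dd y)\leqslant e^{C\varepsilon H(z)}P_1e^{C\varepsilon H}(z)\leqslant e^{CH(z)}\,.
\]
H\"older's inequality gives (c) with $s=1$.
\end{proof}

\section{A few examples}

Consider first $\dd X_t=b(X_t)\dd t+\sqrt2\,\dd B_t$ on $\R^d$, with $b$ measurable and
\begin{equation}\label{EqOnePoint}
|b(x)|\leqslant C\jb x\,,\qquad x\cdot b(x)\leqslant C-c|x|^2\,.
\end{equation}
Theorem~\ref{ThmLinear} applies with $H=\jb x^2$. It also applies to the kinetic process $\dd X_t=V_t\dd t$, $\dd V_t=F(X_t,V_t)\dd t+\sqrt2\,\dd B_t$, if $F$ is measurable with linear growth and the full drift satisfies $z\cdot\Sigma b(z)\leqslant C-c|z|^2$ for some symmetric positive definite $\Sigma$. For comparison, \cite{M25} obtains \eqref{EqL2} when $b$ is Lipschitz and $(z-z')\cdot\Sigma(b(z)-b(z'))\leqslant-c|z-z'|^2$ for all pairs at large distance. We only need the case $z'=0$, and no regularity.

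As a superlinear example, let $\sigma$ be invertible and $b(z)=\Gamma(z)-Az+z_0$. Here $A+A^T$ is positive definite, and $\Gamma$ is a polynomial field with $\dv\Gamma=0$ and $z\cdot\Gamma(z)=0$. This covers the Lorenz 96 model and the Galerkin truncations of the Navier--Stokes equations, with any non-degenerate additive noise. With $\sigma w=-Az+z_0$, the process \eqref{EqHat} is the same model with $-\Gamma$ in place of $\Gamma$. Theorem~\ref{ThmReversal} and \eqref{EqInfinitesimal}, with $H=\jb z^2$, give \eqref{EqEnt}, \eqref{EqL2} and \eqref{EqHyper}.

\bigskip

Our main example is the chain of $n\geqslant2$ oscillators with energy
\[
H(q,p)=\frac{|p|^2}2+W(q)\,,\qquad W(q)=\sum_{i=1}^nU(q_i)+\sum_{i=1}^{n-1}V(q_{i+1}-q_i)\,,
\]
normalised by an additive constant so that $W\geqslant1$, and with dynamics
\begin{equation}\label{EqChain}
\dd q_i=p_i\dd t\,,\qquad\dd p_i=-\partial_iW(q)\dd t-\gamma_ip_i\dd t+\sqrt{2\gamma_iT_i}\,\dd B_i\,.
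\end{equation}
Here $\gamma_1,\gamma_n,T_1,T_n>0$ are arbitrary, and $\gamma_i=0$ for $1<i<n$.

\begin{assu}\label{HypoChain}
The potentials $U,V$ are smooth, and $V''$ has no zero of infinite order. There are $k\geqslant\ell\geqslant2$ such that each derivative of $U$ and $V$ is $O(\jb y^k)$ and, for $|y|$ large,
\[c|y|^{\ell-2}\leqslant U''(y)\leqslant C|y|^{\ell-2}\,,\qquad c|y|^{k-2}\leqslant V''(y)\leqslant C|y|^{k-2}\,.\]
\end{assu}

This includes all polynomials of even degrees $\deg V\geqslant\deg U\geqslant2$ with positive leading coefficients, convex or not, such as the pinned Fermi--Pasta--Ulam chain. Some restriction on $k$ and $\ell$ is needed, since stiff pinning can destroy exponential convergence \cite{HM09}.

\begin{thm}\label{ThmChain}
Under Assumption~\ref{HypoChain}, the chain \eqref{EqChain} has a unique invariant probability measure $\mu$, and it satisfies \eqref{EqEnt}, \eqref{EqL2} and \eqref{EqHyper}. If $k=\ell=2$, then $\mu$ also satisfies a log-Sobolev inequality.
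\end{thm}

\begin{proof}
We apply Theorem~\ref{ThmReversal}, and then Corollary~\ref{CorLSI} when $k=\ell=2$. Let $T_+=\max(T_1,T_n)$. We have $H\geqslant c\jb z^2$ and
\[\dv b=-\gamma_1-\gamma_n\,,\qquad LH=\sum_i\gamma_i(T_i-p_i^2)\,,\qquad|\sigma^T\na H|^2=\sum_i\gamma_iT_ip_i^2\,,\]
so we can take $\theta_0=1/T_+$. Choose $w_i=-\sqrt{\gamma_i/T_i}\,p_i$ for $i\in\{1,n\}$. Then $\hat Z$ is the image of \eqref{EqChain} under $p\mapsto-p$, which preserves $H$. It therefore suffices to check the bracket condition, irreducibility and \eqref{Lexp} for $Z$. The arguments below adapt those of \cite{RBT,Carmona,CEHR,Hairer}. We give them because our potentials need not be asymptotically homogeneous.

\medskip\noindent\emph{Brackets.} Let $\mathcal A$ be the module generated by $\mathcal B$ over the smooth functions whose derivatives of all orders are polynomially bounded. It is a Lie algebra, stable under brackets with $b$, and contains $\partial_{p_1}$. Suppose that it contains $\partial_{p_1},\dots,\partial_{p_i}$. As $[\partial_{p_i},b]=\partial_{q_i}-\gamma_i\partial_{p_i}$, it contains $\partial_{q_i}$. If $i<n$, repeated brackets of $\partial_{q_i}$ with $b$ show that it contains $V^{(j)}(q_{i+1}-q_i)\partial_{p_{i+1}}$ for all $j\geqslant2$. By Assumption~\ref{HypoChain} and compactness, $\sum_{j=2}^J(V^{(j)})^2\geqslant c$ on $\R$ for some $J$. Hence $\partial_{p_{i+1}}\in\mathcal A$, and Assumption~\ref{HypoHormander} follows by induction.

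\medskip\noindent\emph{Irreducibility.} Let $O$ be open and non-empty. The noise paths that drive a given point into $O$ at a given time form an open set, and the noise has full support at all positive temperatures. So we may assume $T_1=T_n$, in which case the Gibbs measure $\pi$ is invariant. The function $u(z)=\PP_z(Z_j\in O\text{ for infinitely many }j\in\mathbb N)$ satisfies $u=P_1u$, so it is continuous. Since $u(Z_j)$ converges to an indicator, stationarity gives $u\in\{0,1\}$ $\pi$-almost everywhere, and $u$ is constant by connectedness. Finally $\pi(u)\geqslant\pi(O)>0$, so $u=1$.

\medskip\noindent\emph{Condition \eqref{Lexp}.} Write $h=H(Z_0)$, $\xi_i=\sqrt{2\gamma_iT_i}B_i$ and $I_t=\int_0^t\sum_i\gamma_ip_i^2$. We first prove a deterministic statement: there are $t_*,\eta,c_0>0$ such that, for $h$ large,
\begin{equation}\label{EqDissip}
h/2\leqslant H(Z_t)\leqslant2h\ \text{ and }\ |\xi_t|\leqslant\eta\sqrt h\ \text{ on }[0,t_*]\qquad\Longrightarrow\qquad I_{t_*}>c_0h\,.
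\end{equation}
Under these hypotheses $|q|^2+|p|^2\leqslant Ch$. Moreover $q\cdot\na W\geqslant cW-C$ and
\[
\frac{\dd}{\dd t}\Big(q\cdot(p-\xi)+\frac12\sum_i\gamma_iq_i^2\Big)=p\cdot(p-\xi)-q\cdot\na W\,.
\]
Integrate, using $W\geqslant(h-|p|^2)/2$. For $\eta$ small and $t_*,h$ large, this gives $\int_0^{t_*}|p|^2\geqslant2c_1ht_*$, with $c_1>0$ independent of $t_*$. Since $|p|^2\leqslant4h$, we can fix $t_*$ so that $\mathcal S=\{t\in[0,t_*-1]:|p(t)|^2\geqslant c_1h\}$ has measure at least $1$.

Let $\tau=h^{1/k-1/2}\leqslant1$. We claim that, for $\eta$ small and $h$ large, $\int_t^{t+\tau}p_1^2\geqslant c_2h\tau$ for all $t\in\mathcal S$ and some $c_2>0$. Integrating this over $t\in\mathcal S$ gives \eqref{EqDissip}. If the claim fails, take counterexamples with $h\to\infty$ and $\eta,c_2\to0$. For $u\in[0,1]$, evaluate at time $t+\tau u$ the quantities
\[
\tilde p_i=h^{-1/2}p_i\,,\qquad y_i=h^{-1/k}(q_{i+1}-q_i)\,,\qquad g_i=h^{1/k-1}U'(q_i)\,.
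\]
Since $k\geqslant\ell$, they are bounded and $|g_i'|\leqslant C|\tilde p_i|$. With $f_h(y)=h^{1/k-1}V'(h^{1/k}y)$, they satisfy
\[
y_i'=\tilde p_{i+1}-\tilde p_i\,,\qquad(\tilde p_i-h^{-1/2}\xi_i)'=f_h(y_i)-f_h(y_{i-1})-g_i-\tau\gamma_i\tilde p_i\,,
\]
where the terms in $y_0$ and $y_n$ are absent. By the Arzel\`a--Ascoli theorem, along a subsequence $(\tilde p,y,g)$ converges uniformly and $f_h$ converges locally uniformly to some $f$. By Assumption~\ref{HypoChain}, $f$ is strictly increasing. In the limit, $\tilde p_1\equiv0$. If $\tilde p_1,\dots,\tilde p_i$ vanish and $i<n$, then $g_i$ and $y_{i-1}$ are constant. So $f(y_i)$ is constant, hence $y_i$ is constant and $\tilde p_{i+1}\equiv0$. Thus $\tilde p\equiv0$, which contradicts $|\tilde p(0)|^2\geqslant c_1$. This proves \eqref{EqDissip}, and we may assume $c_0\leqslant1/8$.

By It\^o's formula, $H(Z_t)=h+(\gamma_1T_1+\gamma_nT_n)t-I_t+\mathcal M_t$, where $\mathcal M$ is a continuous local martingale with $[\mathcal M]\leqslant2T_+I$. For $h$ large, by \eqref{EqDissip}, the event $\{I_{t_*}\leqslant c_0h\}$ is contained in
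\[
\Big\{\sup_{[0,t_*]}|\xi|>\eta\sqrt h\Big\}\cup\Big\{\sup_{[0,t_*]}|\mathcal M|>h/4\,,\ [\mathcal M]_{t_*}\leqslant T_+h/4\Big\}\,.
\]
Both events have probability at most $Ce^{-ch}$, by the exponential martingale inequality. For $\theta=1/(4T_+)$ we have $\E e^{2\theta\mathcal M_{t_*}-\theta I_{t_*}}\leqslant1$, and therefore
\[
\E e^{\theta H(Z_{t_*})}\leqslant Ce^{\theta h}\big(\E e^{-\theta I_{t_*}}\big)^{1/2}\leqslant Ce^{(\theta-c)h}\,.
\]
The first inequality also covers bounded $h$, so \eqref{Lexp} holds.
\end{proof}

\bigskip

We finally show that the inward speed in \eqref{EqOnePoint} cannot be lowered. For a gradient drift, a constant inward speed already gives a spectral gap \cite{BCG}. Out of equilibrium, no sublinear speed does.

\begin{thm}\label{ThmCounter}
Let $\psi:[1,\infty)\to(0,\infty)$ be smooth and non-decreasing, with $\psi(r)/r$ non-increasing and tending to $0$. There is a smooth $b:\R^2\to\R^2$ with
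\begin{equation}\label{EqSublinear}
|b(x)|\leqslant C\psi(\jb x)\,,\qquad x\cdot b(x)\leqslant C-c|x|\psi(\jb x)\,,
\end{equation}
such that $L=\Delta+b\cdot\na$ has the following properties. For small $\theta>0$, $Le^{\theta\jb x}\leqslant C-ce^{\theta\jb x}$, so the process is geometrically ergodic. However $\|P_t-\mu\|_{L^2(\mu)\to L^2(\mu)}=1$ for all $t\geqslant0$, and $\mu$ satisfies no Poincar\'e inequality. If $\psi=1$, all derivatives of $b$ are bounded.
\end{thm}

\begin{proof}
We add vortices to an anisotropic Gibbs measure. Each vortex is hidden below the Gibbs density, except in a region where it flows inwards.

Let $\omega(x)=(1+(x_1+10x_2)^2+x_2^2)^{1/2}$ and $U(x)=\int_1^{\omega(x)}\psi$. The field $-\na U$ satisfies \eqref{EqSublinear}. For $j\geqslant j_0$, with $j_0$ large, set
\[R=2^j\,,\qquad z=(R,0)\,,\qquad v=10\psi(R)\,,\qquad a=\sqrt{Rv}\,.\]
As $j\to\infty$, the quantities $a/R$, $v/a$, $1/a$ and $1/(av)$ tend to $0$. The discs $\{z+ay:|y|\leqslant4\}$ are thus disjoint. On each of them, writing $x=z+ay$ and $\lambda(y)=y_1/10+y_2$, we have uniformly
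\[
\frac x{|x|}=(1,0)+o(1)\,,\quad\na U(x)=v\big((\tfrac1{10},1)+o(1)\big)\,,\quad U(x)=U(z)+av\big(\lambda(y)+o(1)\big)\,.
\]
Fix a smooth non-decreasing $g$ equal to $1$ on $[0,2]$ and to $5$ on $[3,\infty)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3]$ and supported in $[0,4)$. With $A=2\|g'\|_\infty+2$, define on each disc
\[
\tilde\beta=e^{-U(z)-av\,g(|y|)}\,,\qquad\beta=\chi(|y|)\tilde\beta\,,\qquad J=Av\,\beta\,(-y_2,y_1)\,,
\]
and extend $\beta$ and $J$ by zero. As $\beta$ is radial in $y$, $\dv J=0$. Set
\[\rho=e^{-U}+\beta\,,\qquad b=\frac{\na\rho+J}\rho\,.\]
Then $\Delta\rho-\dv(b\rho)=0$, and $\rho$ is integrable because $U$ grows at least linearly.

Let us check \eqref{EqSublinear}. Outside the discs, $b=-\na U$. On a disc, $|\na\beta|+|J|\leqslant Cv\tilde\beta$ and
\begin{equation}\label{EqRatio}
\tilde\beta e^U=\exp\big(av(\lambda(y)-g(|y|)+o(1))\big)\,.
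\end{equation}
Where $|y|\geqslant3$ or $\lambda(y)\leqslant0.9$, this tends to $0$, so $b=-\na U+o(v)$. Elsewhere, $\chi=1$ and $y_2\geqslant1/2$. There, $b$ is a convex combination of $-\na U$ and
\[\frac{\na\beta+J}\beta=v\Big(-g'(|y|)\frac y{|y|}+A(-y_2,y_1)\Big)\,,\]
a vector of norm at most $Cv$ whose first coordinate is at most $-v$. This proves \eqref{EqSublinear}, and the inequality for $e^{\theta\jb x}$ follows by direct computation. The process does not explode, so the probability measure $\mu$ with density proportional to $\rho$ is invariant \cite[Theorem 4.9.17]{EK}.

If $\psi=1$, then each derivative of $e^{-U}$ is $O(e^{-U})$, each derivative of $\beta$ and $J$ is $O(\tilde\beta)$, and $\tilde\beta\leqslant\rho$ on the discs. Hence all derivatives of $b$ are bounded.

Finally, let $\varphi\neq0$ be smooth and supported in the disc of centre $(0,3/2)$ and radius $1/4$, and let $f_j(x)=\varphi((x-z)/a)$. On the support of $f_j$, $\beta$ is constant and $\lambda\geqslant1.2$, so $\rho=(1+o(1))\beta$ by \eqref{EqRatio}. Therefore
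\[
\|\na f_j\|_2\leqslant\frac Ca\|f_j\|_2\,,\qquad\|Lf_j\|_2\leqslant C\Big(\frac1{a^2}+\frac va\Big)\|f_j\|_2\,,\qquad|\mu f_j|=o(\|f_j\|_2)\,.
\]
This rules out a Poincar\'e inequality. Since $\|P_tf_j-f_j\|_2\leqslant t\|Lf_j\|_2=o(\|f_j\|_2)$, it also shows that $P_t-\mu$ has norm $1$.
\end{proof}

When $\psi=1$, the transition density has Gaussian bounds and $\rho\geqslant e^{-C\jb x}$. So Assumption~\ref{HypoMain} holds with $H=\jb x$, and $e^{\theta H}$ is a Lyapunov function although $H$ is not. Condition \eqref{L} in Theorem~\ref{ThmMain} therefore cannot be replaced by the same inequality for $e^{\theta H}$. This process also satisfies Assumptions 2 and 3 of \cite{M19} and has a smooth Lyapunov function, yet it is not $L^2$ hypocoercive.

\end{document}
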